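# A THRESHOLD AND A CRITICAL LAW FOR THE NUMBER OF ASSETS BETWEEN BOUNDS IN A RANDOM MULTIPLE-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the number of weights strictly between their bounds in the portfolio of largest Sharpe ratio, when each of $n$ weights is confined to $[0,1/(\alpha n)]$. We take a fixed number of indices and independent, identically distributed assets with bounded data, positive expected excess returns, and loadings having a continuous positive conditional density on a convex body. The behavior of $K$ changes at the zonoid depth $\alpha_*$ of the origin in the distribution of the loadings. Almost surely, $K$ has order $n$ for $\alpha<\alpha_*$ and is $O(\log n)$ for $\alpha>\alpha_*$. If $0<\alpha_*<1$, then near the threshold $K$ is asymptotic to the positive root of an explicit cubic equation. At $\alpha=\alpha_*$ it has order $n^{1/2}$ or $n^{3/4}$, each with limiting probability one half. Under a further density and independence assumption, $K$ is bounded in probability above the threshold, and we find its limit law.

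---

Consider an investor who can borrow and lend at one rate, cannot sell short, and must spread the risky part of the portfolio over at least a fraction $\alpha\in(0,1)$ of $n$ assets. Imposing this through equal upper bounds leads to the fractional program

$$\text{maximize } \mu^Tx/(x^TVx)^{1/2}\quad\text{subject to } e^Tx=1,\quad 0\le x\le e/(\alpha n). \tag{1}$$

Here $\mu$ contains the expected excess returns and $e$ is the vector of ones. In an $m$-index model, $V=\Sigma+LL^T$, where $\Sigma$ is a positive diagonal matrix and $L$ is $n\times m$. We denote by $K$ the number of components of the solution which lie strictly between their bounds.

Pang [10] solved (1) by parametric pivoting and reduced each pivot to a linear system indexed by the variables between bounds. Thus $K$ measures the size of his last system. It also measures how far the optimum is from an equally weighted portfolio. His tables of random test problems record $K$ and display an effect which he does not discuss. With five indices, $K$ is 120 for $n=200$ and 380 for $n=600$. With thirty indices, it is 26 and 29. What decides whether $K$ grows with $n$, and how does one behavior pass into the other?

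The closest work known to us concerns portfolios without upper bounds. Green and Hollifield [4] linked a dominant factor to extreme weights. Clarke, de Silva and Thorley [3] described the long-only minimum variance portfolio for one index by a threshold on the loadings. Gunther, Kercheval and Sowunmi [5] replaced the threshold by a hyperplane for several indices. Recently, Kercheval and Sowunmi [6] found the limiting fraction of assets held when $m=1$, under weaker distributional assumptions than ours, and stated the case $m>1$ as open. They also report unpublished work of Bernstein and Shkolnik on this limit and on rates when it is zero. The transition studied here is caused by the upper bounds and does not arise in that setting.

Our objective is to locate the transition for fixed $m$ and to determine $K$ as it is crossed. The main result is Theorem 2. It says that near a threshold $\alpha_*\in(0,1)$, the count $K$ is asymptotic to the positive root $\kappa$ of

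$$A/\kappa-B(\kappa/n)^2=\alpha-\hat\alpha .$$

The constants $A$ and $B$ are explicit, and $\hat\alpha$ is the largest $\alpha$ for which some feasible portfolio has no exposure to the indices.

We proceed as follows. Section 1 states the assumptions and the optimality conditions. Section 2 establishes the threshold and Section 3 the critical law. Section 4 gives the limit distribution above the threshold, whose proof is in the Appendix. Section 5 contains examples and returns to Pang's tables.

## 1. THE MODEL AND ITS OPTIMALITY CONDITIONS

Let $\ell_i^T$ be the $i$-th row of $L$ and $\sigma_i$ the $i$-th diagonal entry of $\Sigma$. Throughout, $m$ is fixed and the triples $(\ell_i,\mu_i,\sigma_i)$, $i\ge1$, are independent copies of a triple $(\ell,\mu,\sigma)$ satisfying the following assumption.

**(H1)** The pair $(\mu,\sigma)$ lies in a compact set $\Omega\subset[0,\infty)\times(0,\infty)$, and $\mu>0$ almost surely. Given $(\mu,\sigma)$, the vector $\ell$ has a density supported on a fixed convex body $D\subset\mathbb R^m$. This conditional density is continuous and positive on $D\times\Omega$.

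The three components may be dependent. The case $\mu\equiv1$, in which (1) is the minimum variance problem, is included.

We write $P$ for expectation over one asset and $P_n$ for the average over the first $n$ assets. Let $[y]=\min\{1,\max\{0,y\}\}$. With $z=\alpha nx$, the constraints become $0\le z\le e$ and $P_nz=\alpha$. The objective becomes $r/\sqrt v$, where

$$r=P_n(\mu z),\qquad \phi=P_n(\ell z),\qquad q=P_n(\sigma z^2),\qquad v=|\phi|^2+q/n .$$

If $\alpha$ stays away from zero, then almost surely $r$ and $q$ lie between positive constants for all large $n$ and all feasible $z$. For $r$, choose $s>0$ with $P\{\mu<s\}<\alpha/4$; then eventually $r\ge s\alpha/2$.

**Lemma 1.** *Problem (1) has a unique solution. A feasible $z$ is optimal if and only if, for some scalar $c$,*

$$z_i=[u(\ell_i,\mu_i)/\sigma_i],\qquad u=\tau\mu+c-n\phi^T\ell,\qquad \tau=nv/r. \tag{2}$$

*Any such $c$ is nonnegative.*

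*Proof.* The gradient of the objective is a positive multiple of $(\tau\mu_i-n\phi^T\ell_i-\sigma_iz_i)_i$. Hence (2) is the Kuhn–Tucker system and is necessary.

Conversely, let $\langle\cdot,\cdot\rangle$ be the inner product with $\langle z,z\rangle=v$. For another feasible $z'$, condition (2) gives $\tau r'-n\langle z,z'\rangle\le\tau r-nv=0$. By Cauchy–Schwarz, $r'/\sqrt{v'}\le r/\sqrt v$. Equality forces $z'$ to be proportional, and therefore equal, to $z$.

Finally, $uz\ge\sigma z^2$ for each asset, while $P_n(uz)=q+c\alpha$. So $c\ge0$. ∎

From now on $z$ is the solution. Through (2) we also regard it as a function of $(\ell,\mu,\sigma)$, to which $P$ can be applied. Note that $K=nP_n\{0<u<\sigma\}$.

We use the relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1]. With the Borel–Cantelli lemma, they give a constant $C$ such that almost surely, for all large $n$,

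$$|P_nH-PH|\le C\left(\sqrt{PH\cdot\frac{\log n}{n}}+\frac{\log n}{n}\right) \tag{3}$$

for every intersection $H$ of at most three open or closed half-spaces of $\mathbb R^{m+2}$.

An *affine function* will mean an affine function of $(\ell,\mu,\sigma)$, and its norm is that of its coefficient vector. We have

$$\psi=\int_0^\infty\big(1\{\psi>s\}-1\{\psi<-s\}\big)ds,\qquad [u/\sigma]^j=\int_0^1js^{j-1}1\{u>s\sigma\}\,ds. \tag{4}$$

Hence (3) implies $(P_n-P)(\psi z^j)\to0$ for affine $\psi$ of bounded norm and $j=1,2$, however $u$ depends on the data. We use this without further mention.

Now define

$$\Psi(g)=P(1-g^T\ell)_+,\qquad \Psi_n(g)=P_n(1-g^T\ell)_+,\qquad \alpha_*=\inf\Psi,\qquad \hat\alpha=\min\Psi_n .$$

By linear programming duality,

$$\hat\alpha=\max\{P_nz' : 0\le z'\le e,\ P_n(\ell z')=0\}.$$

So a feasible portfolio with no index exposure exists exactly when $\alpha\le\hat\alpha$. The numbers $\hat\alpha$ and $\alpha_*$ are the sample and population zonoid depths of the origin, in the sense of Koshevoy and Mosler [8].

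**Lemma 2.** *If $\alpha_*>0$, then $0\in\operatorname{int}D$ and $\hat\alpha-\alpha_*=O(\sqrt{\log n/n})$ almost surely. If $0<\alpha_*<1$, then also:*

*(i) $\Psi$ has a unique minimizer $g_*$, and minimizers $\hat g$ of $\Psi_n$ converge to it almost surely.*

*(ii) The hyperplane $g_*^T\ell=1$ meets $\operatorname{int}D$. The function $z_0=1\{g_*^T\ell<1\}$ satisfies $Pz_0=\alpha_*$ and $P(\ell z_0)=0$.*

*(iii) $\sqrt n(\hat\alpha-\alpha_*)$ is asymptotically normal with mean zero and variance $s_*^2=\operatorname{Var}(1-g_*^T\ell)_+>0$.*

*Proof.* If $0\notin\operatorname{int}D$, some $g$ has $g^T\ell>0$ almost surely, and $\Psi(sg)\to0$ as $s\to\infty$. Otherwise $\Psi$ is coercive. By (3) and (4), $\Psi_n-\Psi=O(\sqrt{\log n/n})$ uniformly on bounded sets. By convexity, the minimizers of $\Psi_n$ stay bounded and accumulate only at minimizers of $\Psi$. This proves the first assertion.

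The gradient of $\Psi$ is $-P(\ell1\{g^T\ell<1\})$. Its vanishing at a minimizer $g_*$ gives both equations in (ii). The hyperplane cuts $D$ because $0<\alpha_*<1$. If $g$ is another minimizer, $\Psi$ is constant between $g$ and $g_*$. Then $1-g^T\ell$ and $1-g_*^T\ell$ have the same sign almost surely, so $g=g_*$.

Finally, convexity gives

$$0\le\Psi_n(g_*)-\hat\alpha\le|P_n(\ell z_0)|\,|\hat g-g_*|=o_P(n^{-1/2}).$$

So (iii) follows from the central limit theorem for $\Psi_n(g_*)$. ∎

## 2. THE THRESHOLD

**Theorem 1.** *Assume (H1) and fix $\alpha\in(0,1)$.*

*(a) If $\alpha>\alpha_*$, then $K=O(\log n)$ almost surely.*

*(b) If $\alpha<\alpha_*$, there is a unique function $\bar u=\bar\tau\mu+\bar c-\bar g^T\ell$ with $\bar\tau>0$ such that $\bar z=[\bar u/\sigma]$ satisfies*

$$P\bar z=\alpha,\qquad P(\ell\bar z)=0,\qquad \bar\tau P(\mu\bar z)=P(\sigma\bar z^2). \tag{5}$$

*Almost surely,*

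$$\liminf K/n\ \ge\ P\{0<\bar u<\sigma\}\ >\ 0 .$$

*If $P\{\bar u=\sigma\}=0$, then $K/n\to P\{0<\bar u<\sigma\}$ almost surely.*

**Remark 1.** The last proviso holds whenever $\bar g\ne0$, or $\mu$ has a conditional density given $\sigma$.

*Proof of the theorem.* (a) Choose $g$ with $\Psi(g)<\alpha$. Then

$$g^T\phi=\alpha-P_n((1-g^T\ell)z)\ge\alpha-\Psi_n(g),$$

so $|\phi|$ stays away from zero. Given $(\mu,\sigma)$, the condition $0<u<\sigma$ therefore confines $\ell$ to a slab of width $O(1/n)$. Its probability is $O(1/n)$, and (3) gives the claim.

(b) Eventually $\alpha<\hat\alpha$, so some feasible portfolio has no index exposure. Its objective value has order $\sqrt n$. Hence the optimum has $v=O(1/n)$. It follows that $\phi\to0$ and that $\tau$ lies between positive constants.

Suppose that $c+n|\phi|\to\infty$ along a subsequence. Along a further one, $u/(c+n|\phi|)$ tends to a nonzero function $w=c_0-g^T\ell$, and $z\to1\{w>0\}$ almost everywhere. Thus $P\{w>0\}=\alpha$ and $P(\ell1\{w>0\})=0$. This gives $0<Pw_+=c_0\alpha$, and so $\alpha=\Psi(g/c_0)\ge\alpha_*$, a contradiction.

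The coefficients of $u$ are therefore bounded, and $n|\phi|^2\to0$. Every limit point $\bar u$ satisfies (5), with $\bar\tau>0$ and $\bar c\ge0$.

Suppose that $\bar z\in\{0,1\}$ almost surely. Then, for almost every $(\mu,\sigma)$, the continuous function $\ell\mapsto\bar z$ is constant on $D$. It is positive at $\ell=0$, so it equals one. This contradicts $\alpha<1$. Hence $P\{0<\bar u<\sigma\}>0$.

Let $u',z',\tau'$ be another solution of (5). Pointwise, $(\bar u-\sigma\bar z)(z'-\bar z)\le0$. Take expectations, use (5), and put $y=\bar z/\bar\tau$ and $y'=z'/\tau'$. This gives

$$P(\sigma y'^2)=P(\mu y')\le P(\sigma yy').$$

Adding the symmetric inequality shows that $y=y'$. The first equation in (5) then gives $\tau'=\bar\tau$ and $z'=\bar z$. Now $u'-\bar u$ is an affine function of $\ell$ alone which vanishes on a set of positive probability, so it is zero.

Consequently $u\to\bar u$. Also $P\{\bar u=0\}=0$, since either $\bar g\neq0$ or $\bar u>0$ almost surely. By (3), $K/n=P\{0<u<\sigma\}+o(1)$. Fatou's lemma and dominated convergence give the two assertions. ∎

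**Remark 2.** Under (H1), a shorter argument settles the question left open in [6]. Without upper bounds, the minimum variance weights are proportional to $(1-g^T\ell_i)_+/\sigma_i$ (compare [5]), where $g$ minimizes

$$|g|^2/n+P_n\big((1-g^T\ell)_+^2/\sigma\big).$$

If $0\in\operatorname{int}D$, the limit of this function is coercive and strictly convex. Then $g$ tends almost surely to its minimizer $g_1$, and the fraction of assets held tends to $P\{g_1^T\ell<1\}$. Otherwise the minimum tends to zero. Every limit point $w$ of $(1-g^T\ell)/(1+|g|)$ then has $Pw_+^2=0$, so $w<0$ almost surely and the fraction held tends to zero.

## 3. THE CRITICAL LAW

In this section $0<\alpha_*<1$. For continuous $\psi$, put

$$\Lambda(\psi)=\frac1{|g_*|}\,E\int_{D\cap\{g_*^T\ell=1\}}\psi(\ell,\mu,\sigma)\,f(\ell\mid\mu,\sigma)\,dS(\ell).$$

Here $f$ is the conditional density in (H1), the expectation is over $(\mu,\sigma)$, and $dS$ is surface measure (a point mass if $m=1$). Let

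$$\chi=\frac{P(\sigma z_0)}{P(\mu z_0)},\qquad Y=\chi\mu-\frac\sigma2 ,$$

and define the positive constants

$$A=|g_*|^2\Lambda(\sigma),\qquad B=\frac1{\Lambda(\sigma)^2}\left(\frac{\Lambda(\sigma^2)}{24}+\frac12\min_{\beta\in\mathbb R^m}\Lambda\big((Y-\beta^T\ell)^2\big)\right).$$

**Theorem 2.** *Assume (H1) and $0<\alpha_*<1$. Almost surely, the following holds for every sequence $\alpha=\alpha(n)$, possibly depending on the data, such that $\alpha\to\alpha_*$ and $(\alpha-\hat\alpha)_+\log n\to0$. If $\kappa$ is the unique positive root of*

$$\frac A\kappa-B\Big(\frac\kappa n\Big)^2=\alpha-\hat\alpha, \tag{6}$$

*then $K/\kappa\to1$.*

**Corollary.** *Assume (H1) and $0<\alpha_*<1$.*

*(a) If $\alpha=\hat\alpha$, then $K/n^{2/3}\to(A/B)^{1/3}$ almost surely.*

*(b) Let $\alpha=\alpha_*+y/\sqrt n$ with $y$ fixed, and let $G$ be normal with mean $y$ and variance $s_*^2$. Then, in distribution,*

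$$\left(\frac{K}{n^{3/4}},\ \frac{n^{1/2}}{K}\right)\longrightarrow\left(\sqrt{\frac{(-G)_+}{B}},\ \frac{G_+}{A}\right).$$

**Remark 3.** At $\alpha=\alpha_*$, even the exponent of $K$ remains random. It is $3/4$ if the sample permits the indices to be hedged and $1/2$ if it does not, and the two cases are equally likely in the limit.

We need an estimate for thin slabs.

**Lemma 3.** *Almost surely the following holds. Let $U$ be affine functions tending to $1-g_*^T\ell$, and let $\xi\to0$ with $n\xi/\log n\to\infty$. Then*

$$P_n\big(\psi\,(1\{U+w>0\}-1\{U>0\})\big)=\Lambda(\psi w)+o(\xi),$$

*uniformly over affine $\psi$ and $w$ with $\|\psi\|=O(1)$ and $\|w\|=O(\xi)$. Either strict inequality may be replaced by a weak one.*

*Proof.* Rotate coordinates so that $g_*$ points along the first axis, and write $\ell=(\ell^1,\ell')$. For $U$ near $1-g_*^T\ell$, the condition $U>0$ reads $\ell^1<\beta(U;\ell',\mu,\sigma)$, with $\beta$ smooth. Hence

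$$P(\psi1\{U>0\})=E\int d\ell'\int_{-\infty}^{\beta}\psi f\,d\ell^1 .$$

The inner integral is uniformly Lipschitz in $U$. It is continuously differentiable wherever $(\beta,\ell')\notin\partial D$. This holds for almost every $\ell'$, because a hyperplane through $\operatorname{int}D$ meets $\partial D$ in a set of surface measure zero.

By dominated convergence, $U\mapsto P(\psi1\{U>0\})$ is continuously differentiable near $1-g_*^T\ell$. Its derivative at that point is $w\mapsto\Lambda(\psi w)$. This proves the formula with $P$ in place of $P_n$.

The two indicators differ on a set of probability $O(\xi)$. By (3) and (4), replacing $P$ by $P_n$ costs $O(\sqrt{\xi\log n/n}+\log n/n)=o(\xi)$. ∎

*Proof of the theorem.* We divide the proof into four steps.

**1. The solution approaches $z_0$.** The values of $z_0$ on the sample can be made feasible by changes of total size $o(n)$. The resulting portfolio has index exposure $o(1)$, so its objective value tends to infinity. Hence the optimum has $\phi\to0$. It follows that

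$$P\big(|1-g_*^T\ell|\,|z_0-z|\big)=P\big((1-g_*^T\ell)(z_0-z)\big)=\alpha_*-\alpha+g_*^T\phi+o(1)\to0 .$$

Thus $z\to z_0$ in $L^1(P)$, and $q/r\to\chi$.

By (2), $\tau=O(1)+o(n|\phi|)$. If $c+n|\phi|$ were bounded along a subsequence, $z$ would have a uniform limit point continuous in $\ell$. Such a function cannot equal $z_0$ almost everywhere. So $c+n|\phi|\to\infty$.

Every limit point of $u/(c+n|\phi|)$ is now a nonzero affine function of $\ell$ alone, and its positive set agrees almost everywhere with $\{z_0=1\}$. By Lemma 2(ii), it is a positive multiple of $1-g_*^T\ell$. Therefore $c\to\infty$ and $g:=n\phi/c\to g_*$.

Put $\varepsilon=1/c$, $\rho=c/n$ and $t=\tau/c$. Then (2) becomes

$$z=\left[\frac{1-g^T\ell+t\mu}{\varepsilon\sigma}\right],\qquad \phi=\rho g,\qquad \rho\varepsilon=\frac1n,\qquad t=\frac{|g|^2\rho+q\varepsilon}{r}. \tag{7}$$

Both $\varepsilon$ and $\rho$ tend to zero, and $t=\chi\varepsilon+o(\varepsilon)+O(\rho)$.

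**2. The position of the slab.** We compare $z$ with the hyperplane that determines $\hat\alpha$. Centering at this sample hyperplane removes the fluctuations of order $n^{-1/2}$. Let

$$U=1-\hat g^T\ell,\qquad \hat z=1\{U>0\},\qquad w=t\mu-\varepsilon\sigma/2-(g-\hat g)^T\ell .$$

By (7),

$$z=\int_{-1/2}^{1/2}1\{U+w+s\varepsilon\sigma>0\}\,ds. \tag{8}$$

Let $\xi=\varepsilon+\rho+|g-\hat g|$. Then $\xi\to0$, $\|w\|=O(\xi)$ and $\xi\ge2\sqrt{\rho\varepsilon}=2/\sqrt n$. So Lemma 3 applies.

Almost surely, no hyperplane contains more than $m$ of the $\ell_i$. The subgradient condition for $\hat g$ therefore gives $P_n(\ell\hat z)=O(1/n)$. By (8) and Lemma 3,

$$\rho g=P_n(\ell z)=\Lambda(\ell w)+o(\xi). \tag{9}$$

The matrix $\Lambda(\ell\ell^T)$ is nonsingular, because $\Lambda$ has positive density on an open piece of a hyperplane which misses the origin. Hence (9) gives $|g-\hat g|=O(\varepsilon+\rho)+o(\xi)$, and so $\xi=O(\varepsilon+\rho)$.

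Project $w$ in $L^2(\Lambda)$ onto the span of the coordinates of $\ell$. By (9), the projection has norm $O(\rho)+o(\varepsilon)$. By the expansion of $t$, the residual is $\varepsilon Y^\perp+O(\rho)+o(\varepsilon)$, where $Y^\perp$ is the residual of $Y$. Therefore

$$\Lambda(w^2)=\varepsilon^2\Lambda\big((Y^\perp)^2\big)+o(\varepsilon^2)+o(\rho). \tag{10}$$

**3. The balance equation.** We have $P_n(U\hat z)=\hat\alpha$ and $P_n(Uz)=\alpha-\rho\hat g^Tg$. Subtraction gives the exact identity

$$\alpha-\hat\alpha=\rho\,\hat g^Tg-P_n\big(U(\hat z-z)\big). \tag{11}$$

For any real numbers $U$ and $w'$,

$$U\big(1\{U>0\}-1\{U+w'>0\}\big)=\int_0^1w'\big(1\{U+w'>0\}-1\{U+yw'>0\}\big)\,dy .$$

Take $w'=w+s\varepsilon\sigma$ and apply Lemma 3 with $\psi=w'/\xi$. The sample average of the right side is $\frac12\Lambda(w'^2)+o(\xi^2)$, uniformly in $s$. Integrating over $s$ and using (8) and (10), we obtain

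$$P_n\big(U(\hat z-z)\big)=\tfrac12\Lambda(w^2)+\tfrac1{24}\varepsilon^2\Lambda(\sigma^2)+o(\xi^2)=B\Lambda(\sigma)^2\varepsilon^2+o(\varepsilon^2)+o(\rho).$$

Let $\kappa'=n\varepsilon\Lambda(\sigma)$, so that $\rho=\Lambda(\sigma)/\kappa'$. Then (11) reads

$$\alpha-\hat\alpha=(1+o(1))\frac A{\kappa'}-(1+o(1))B\Big(\frac{\kappa'}n\Big)^2. \tag{12}$$

**4. The count.** The left side of (6) is a strictly decreasing function $F(\kappa)$. For fixed $\delta>0$ and large $n$, (12) gives

$$F((1+\delta)\kappa')<\alpha-\hat\alpha<F(\kappa'/(1+\delta)).$$

Hence $\kappa'/\kappa\to1$.

If $\kappa\le C\log n$ along a subsequence, then (6) gives $(\alpha-\hat\alpha)\log n\ge A/C-o(1)$, contrary to hypothesis. So $n\varepsilon/\log n\to\infty$, and Lemma 3 applies with $\varepsilon$ in place of $\xi$. It yields

$$K=nP_n\{0<1-g^T\ell+t\mu<\varepsilon\sigma\}=(1+o(1))\,n\varepsilon\Lambda(\sigma)=(1+o(1))\,\kappa .\qquad∎$$

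*Proof of the corollary.* By Lemma 2, the theorem applies in both cases. Part (a) is immediate. For (b), put $X_1=\kappa/n^{3/4}$ and $X_2=n^{1/2}/\kappa$. Then

$$AX_2-BX_1^2=\sqrt n(\alpha-\hat\alpha),\qquad X_1X_2=n^{-1/4}.$$

The second equation shows that $\min\{AX_2,BX_1^2\}\to0$. So $AX_2$ and $BX_1^2$ differ by $o(1)$ from the positive and negative parts of $\sqrt n(\alpha-\hat\alpha)$. Lemma 2(iii) completes the proof. ∎

## 4. THE LIMIT LAW ABOVE THE THRESHOLD

For fixed $\alpha>\alpha_*$, we can find the limiting distribution of $K$ under one more assumption.

**(H2)** The variance $\sigma$ is independent of $(\ell,\mu)$. The pair $(\ell,\mu)$ has a density supported, continuous and positive on $D'=D\times[\mu_-,\mu_+]$.

We show in the Appendix that the system

$$P\big((1,\ell,\mu)\,1\{\mu>b^T\ell+\nu\}\big)=\big(\alpha,\ b/h,\ |b|^2/h\big) \tag{13}$$

has exactly one solution $(\nu,b,h)$ with $h>0$, and that $b\ne0$. Let $p$ be the density of $\mu-b^T\ell$ at $\nu$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $b$. Let $\Gamma$ be the covariance matrix of $Q^T\ell$ given $\mu-b^T\ell=\nu$, and let $\gamma_1,\dots,\gamma_{m-1}$ be its eigenvalues.

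**Theorem 3.** *Assume (H1) and (H2), and fix $\alpha\in(\alpha_*,1)$. Then $\max\{K,1\}$ converges in distribution to*

$$1+N+I_1+\dots+I_{m-1},$$

*where the summands are independent, $N$ is Poisson with mean $\theta=hp\,E\sigma$, and $I_j$ is Bernoulli with mean $hp\gamma_j/(1+hp\gamma_j)$.*

**Remark 4.** The maximum loses no information. The budget constraint excludes $K=0$ when $\alpha n$ is not an integer, and excludes $K=1$ when it is.

**Remark 5.** System (13) does not involve $\sigma$. Thus the residual variances affect only the Poisson term, and only through their mean.

## 5. EXAMPLES AND COMPARISON WITH THE COMPUTATIONS

In the three examples below, $\sigma=2$, and $\mu$ is uniform on $(0,1)$ and independent of $\ell$. The constants come from the formulas above; no new experiments were run.

**1.** Let $m=1$ and let $\ell$ be uniform on $(-1,3)$. Then $g_*=1$ and $\alpha_*=1/2$, so the critical upper bound is $2/n$. We find $\chi=4$, $A=1/2$ and $B=5/6$. At $\alpha=\hat\alpha$, therefore, $K\sim(3/5)^{1/3}n^{2/3}$.

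**2.** Let $m=1$, let $\ell$ be uniform on $(0,1)$, and let $\alpha=1/2$. Now $\alpha_*=0$. System (13) gives $b=1+2/\sqrt3$ and $hp=4+2\sqrt3$. So $\max\{K,1\}-1$ is asymptotically Poisson with mean $8+4\sqrt3\approx14.9$.

**3.** Pang's test problems have $\alpha=4/7$ and loadings drawn from $(-1,1)$. If the draws are independent and uniform, then $\alpha_*=1$ and (5) is solved with $\bar g=0$. Write $\bar u/2=(\mu+c')/\zeta$, and let $\pi$ be the limiting fraction of assets at the upper bound. Then

$$\zeta=1-\pi+c',\qquad \tfrac12+c'-\tfrac12\pi^2=\alpha\zeta,\qquad \alpha c'=\tfrac12\pi^2 .$$

These reduce to $7\pi^2-32\pi+4=0$. Hence $K/n\to1-\pi\approx0.871$ for every fixed $m$.

| $m$ | 5 | 10 | 15 | 20 | 25 | 30 |
|---|---|---|---|---|---|---|
| $n=200$ | 120 | 80 | 42 | 34 | 27 | 26 |
| $n=600$ | 380 | 264 | 105 | 56 | 36 | 29 |

Table 1: Values of $K$ reported in [10, Tables 1 and 2]

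We close with three observations.

1. The entries of Table 1 are far from $0.871n$. Their collapse is not a large-$n$ property of centered loadings.

2. A collapse of this kind must occur if the loadings of an asset are independent and identically distributed with a mean $a\ne0$, however small. Indeed, $\alpha_*$ is nonincreasing in $m$, and the choice $g=2e/(am)$ shows that it tends to zero. It therefore passes below $4/7$ at a finite $m$. We cannot check the data of [10], and do not claim that this is what happened there.

3. Our theorems do not cover $m$ growing with $n$, or Pang's multiple-group model, whose loadings have no density.

## APPENDIX

Here we prove Theorem 3. The device of summing an exact density over basic sets and then applying a local limit theorem comes from the theory of regression quantiles; see Bassett and Koenker [1] and Knight [7]. There the basic set has a fixed size, whereas here its size is the unknown. We also need the following lemma. Its first step is the expected determinant identity used by Marcus, Spielman and Srivastava [9].

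**Lemma 4.** *Let $X$ be a square matrix, and let $R_1,R_2,\dots$ be independent, identically distributed, bounded matrices of rank one with mean $\bar R$. Then*

$$\sum_{k\ge0}\frac{y^k}{k!}\,E\det(X+R_1+\dots+R_k)=e^y\det(X+y\bar R).$$

*Proof.* For $R$ of rank one, $\det(X+R)=\det X+\operatorname{tr}(\operatorname{adj}(X)R)$. Applying this $k$ times shows that the $k$-th expectation is $(1+\partial_t)^k\det(X+t\bar R)$ at $t=0$. Summation and Taylor's formula give the result. ∎

*Proof of Theorem 3.* Write $a=(\ell,\mu)$, and let $f$ now denote its density. There are five steps.

**1. The limiting equations.** Consider the pairs $(\phi,r)=(P(\ell z'),P(\mu z'))$, where $0\le z'\le1$ and $Pz'=\alpha$. They form a compact convex set. On it $r>0$, and $\phi\ne0$ by the argument for Theorem 1(a).

At a maximizer of $r/|\phi|$, put $h=r/|\phi|^2$ and $b=h\phi$. The first order condition says that $z'$ maximizes $P((\mu-b^T\ell)z')$. Hence $z'=1\{\mu>b^T\ell+\nu\}$ for some $\nu$, and (13) holds.

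For any two solutions, the maximizing property of these indicators gives $|b'|^2\le b^Tb'$ and $|b|^2\le b^Tb'$. Thus $b=b'$, and (13) then determines $\nu$ and $h$.

Call the solution $\vartheta_*=(\nu_*,b_*,h_*)$. Its hyperplane meets $\operatorname{int}D'$ because $0<\alpha<1$. Below, $\vartheta=(\nu,b,h)$ is a variable.

**2. A change of variables.** Put $h=n/\tau$, $b=h\phi$ and $\nu=-c/\tau$ in Lemma 1. The optimality conditions become

$$z_i=\left[\frac{n(\mu_i-b^T\ell_i-\nu)}{h\sigma_i}\right],\qquad P_n\big((1,\ell,\mu)z\big)=\Big(\alpha,\ \frac bh,\ \frac{|b|^2}h+\frac{hq}n\Big).$$

Call the set $0\le\mu-b^T\ell-\nu\le h\sigma/n$ the *strip*. Fix $k\ge1$. Let $\mathcal E_k$ be the event that these conditions have a solution in which exactly the assets $1,\dots,k$ lie in the strip, with $z_1,\dots,z_k\in(0,1)$. When $k=1$ and $\alpha n$ is an integer, we require $z_1=1$ instead.

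On $\mathcal E_k$ we have $\max\{K,1\}=k$. The data determine $z$, $b$ and $h$ by Lemma 1. They also determine the assets in the strip, and hence $\nu$. In the exceptional case this is because asset 1 uniquely minimizes $\mu_i-b^T\ell_i-h\sigma_i/n$ among the assets with $z_i=1$. The events obtained from different $k$-subsets are thus disjoint, and

$$\Pr\{\max(K,1)=k\}\ge\binom nk\Pr(\mathcal E_k). \tag{14}$$

Let $\delta$ be the set of assets above the strip, $j=|\delta|$, and $S=\sum_{i\in\delta}a_i$. The equations defining $\mathcal E_k$ are

$$j+\sum_{i\le k}z_i=\alpha n,\qquad \mu_i=b^T\ell_i+\nu+\frac{h\sigma_iz_i}n\quad(i\le k),$$

$$S=\Big(\frac{nb}h,\ \frac{n|b|^2}h+hq\Big)-\sum_{i\le k}z_ia_i. \tag{15}$$

For almost every $(z_1,\dots,z_{k-1})\in(0,1)^{k-1}$, the first equation determines exactly one admissible pair $(j,z_k)$.

Fix $\delta$ and one index $i_0\in\delta$. Fix all data except $\mu_1,\dots,\mu_k$ and $a_{i_0}$. Equations (15) express these remaining data as smooth functions of $(z_1,\dots,z_{k-1},\vartheta)$. The map is one-to-one on the parameters for which the inequalities defining $\mathcal E_k$ hold, so we may use it to change variables. We keep only $\vartheta=\vartheta_*+x/\sqrt n$ with $|x|\le R$, for a fixed $R$.

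**3. The Jacobian.** First hold $(b,h)$ fixed. The map $(z_1,\dots,z_{k-1},\nu)\mapsto(\mu_1,\dots,\mu_k)$ has absolute determinant

$$(h/n)^{k-1}\,\sigma_1\cdots\sigma_k\sum_{i\le k}\sigma_i^{-1}.$$

Next hold $\mu_1,\dots,\mu_k$ fixed. Let $\bar\ell$ be the mean of $\ell_1,\dots,\ell_k$ with weights $\sigma_i^{-1}$, and let

$$W=\sum_{i\le k}\sigma_i^{-1}(\ell_i-\bar\ell)(\ell_i-\bar\ell)^T.$$

Then $\partial z_i/\partial b=-n(\ell_i-\bar\ell)^T/(h\sigma_i)$ and $\partial z_i/\partial h=O(1)$. Since $\mu_i=b^T\ell_i+\nu+O(1/n)$,

$$\frac{\partial S}{\partial(b,h)}=\frac nh\begin{pmatrix}I+W&-b/h\\ b^T(2I+W)&-|b|^2/h\end{pmatrix}+O(1).$$

Subtracting $b^T$ times the upper rows turns the last row into $(b^T,0)$. The absolute determinant is therefore asymptotic to

$$n^{m+1}h_*^{-m-2}|b_*|^2\det(I+Q^TWQ).$$

Let $\omega_i=(1,Q^T\ell_i)\in\mathbb R^m$ and $X_0=\operatorname{diag}(0,1,\dots,1)$. By the Schur complement formula,

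$$T_k:=\det\Big(X_0+\sum_{i\le k}\sigma_i^{-1}\omega_i\omega_i^T\Big)=\Big(\sum_{i\le k}\sigma_i^{-1}\Big)\det(I+Q^TWQ).$$

So the full Jacobian is, uniformly, $(1+o(1))J$, where

$$J=n^{m+2-k}\,h_*^{k-m-3}\,|b_*|^2\,\sigma_1\cdots\sigma_k\,T_k .$$

Integrating over the other data and summing over $\delta$ gives

$$\Pr(\mathcal E_k)\ge(1+o(1))\,E\int J\,\Pi\,\prod_{i\le k}f(\ell_i,\mu_i)\;d\ell_1\cdots d\ell_k\,dz_1\cdots dz_{k-1}\,d\vartheta. \tag{16}$$

The expectation is over $\sigma_1,\dots,\sigma_k$. The factor $\Pi$ is an expectation over the other $n-k$ assets, taken on the event that none lies in the strip and exactly $j$ lie above it. The quantity averaged is the conditional density of $\sum_{i\in\delta}a_i$, given $\delta$ and the variances, at the point $S$ in (15).

**4. The local limit.** Fix $x$. An asset lies in the strip with probability $(\theta+o(1))/n$. So the other assets all avoid it with probability tending to $e^{-\theta}$. Condition on this event.

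The number of assets above the strip is then binomial, and the de Moivre–Laplace local theorem applies to it. Given $\delta$ and the variances, the $a_i$ with $i\in\delta$ are independent. Their densities are uniformly bounded and supported in $D'$. They converge in $L^1$, uniformly, to the density of $a$ given $\mu>b_*^T\ell+\nu_*$.

Their characteristic functions are consequently bounded in $L^2$, have a common Gaussian bound near the origin, and have modulus uniformly less than one away from it. Fourier inversion and dominated convergence give the uniform normal approximation to the density of their sum. The mean of this sum depends on the variances only by $O(1)$.

Let $\mathcal G$ be the centered normal density on $\mathbb R^{m+2}$ with the covariance matrix of $(1,a)1\{\mu>b_*^T\ell+\nu_*\}$. This matrix is nonsingular. The two approximations just obtained are the first marginal of $\mathcal G$ and the corresponding conditional density.

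Let $\mathcal F(\vartheta)$ be the right side of (13) minus the left side. It is continuously differentiable near $\vartheta_*$, by the argument of Lemma 3 applied to $D'$. Let $M$ be its derivative at $\vartheta_*$. The point $(j,S)$ in (15) differs from the mean of the count and the sum by

$$n\mathcal F(\vartheta)+O(1)=\sqrt n\,Mx+o(\sqrt n).$$

Hence

$$n^{(m+2)/2}\,\Pi\to e^{-\theta}\mathcal G(Mx). \tag{17}$$

Let $\tilde E$ denote expectation when $\ell$ has density $f(\ell,b_*^T\ell+\nu_*)/p$. From the last row of $M$, subtract $\nu_*$ times the first row and $b_*^T$ times the middle rows. The result is

$$\begin{pmatrix}p&p\tilde E\ell^T&0\\ p\tilde E\ell&I/h_*+p\tilde E\ell\ell^T&-b_*/h_*^2\\0&b_*^T/h_*&0\end{pmatrix}.$$

Taking the Schur complement of $p$, we find

$$|\det M|=p\,h_*^{-m-2}|b_*|^2\det(I+h_*p\Gamma)>0. \tag{18}$$

**5. Summation.** For almost every $\ell_i$, we have $f(\ell_i,\mu_i)\to f(\ell_i,b_*^T\ell_i+\nu_*)$. Also $d\vartheta=n^{-(m+2)/2}dx$. Insert (16) and (17) in (14); the powers of $n$ cancel. Apply Fatou's lemma, let $R\to\infty$, and use (18). We obtain

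$$\liminf\Pr\{\max(K,1)=k\}\ \ge\ \pi_k:=\frac{e^{-\theta}\theta^k}{k!}\cdot\frac{E'T_k}{h_*p\det(I+h_*p\Gamma)} .$$

Under $E'$ all the variables are independent, each $\ell_i$ has the law defining $\tilde E$, and each $\sigma_i$ has its original law reweighted by $\sigma/E\sigma$. In particular,

$$\theta\,E'(\sigma_1^{-1}\omega_1\omega_1^T)=h_*p\,\tilde E(\omega_1\omega_1^T).$$

Since $T_0=0$, Lemma 4 and one more Schur complement give

$$\sum_{k\ge1}\pi_ks^k=\frac{e^{\theta(s-1)}\det\big(X_0+sh_*p\,\tilde E(\omega_1\omega_1^T)\big)}{h_*p\det(I+h_*p\Gamma)}=s\,e^{\theta(s-1)}\prod_{i=1}^{m-1}\frac{1+sh_*p\gamma_i}{1+h_*p\gamma_i}.$$

This is the generating function of the law in the theorem. The lower bounds $\pi_k$ therefore sum to one, which forces each of them to be a limit. ∎
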